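\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\numberwithin{table}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Exact Worst-Case Coverage of Confidence Bounds\\ for a Mean by Optimal Transportation}
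\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Confidence bounds for a mean lose coverage when the population is skewed. We show that among all log-concave populations the loss is largest for the exponential law, with no remainder term. For the maximum of the subsample means over a symmetric design this holds at every sample size. It yields a sharp Gr\"unbaum inequality for the mean of $n$ observations. It also yields intervals that need no bound on range or scale, have worst-case tail errors equal to the nominal ones for every $n\ge2$, and are asymptotically as short as the $t$-interval. For Student's bound and Efron's percentile bound the same exact statement holds beyond a sample size that does not depend on the population. There it extends to wider classes, whose worst member may be log-normal. The proofs show that the probability of a miss is monotone along Wasserstein geodesics with a convex transport map.
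\end{abstract}

\section{Introduction}\label{sec:intro}

Standard confidence intervals for a mean undercover when the sample is small and the population is skewed. \citet{VBS} propose a repair based on optimal transport (OT) from an atomic source to the bootstrap distribution. On the real line this gives a bootstrap interval read at widened levels, and their simulations show that it recovers much of the lost coverage. Two questions remain. The first is what coverage such an interval guarantees: their bounds either take the replicates from the true sampling law or contain the unknown bootstrap error. The second is which source, that is, how much widening, is optimal.

Both questions ask for the least favorable population. Some restriction is needed \citep{BS}, and we mainly consider the class $\cL$ of laws with a log-concave density. Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$ and mean $\mu_P$. For an upper confidence bound $U$, write
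\[
\pi_U(P)\coloneqq\Pb\big(U(X_1,\dots,X_n)\le\mu_P\big)
\]
for the probability of a miss. Following \citet{vZ}, write $P\preceq Q$ if the OT map $F_Q^{-1}\circ F_P$ is convex, so that $Q$ is more skewed to the right than $P$. Every $P\in\cL$ satisfies $P\preceq\Exp$, where $\Exp$ is the standard exponential law. We prove the comparison
\begin{equation}\label{eq:main}
P\preceq Q\quad\Longrightarrow\quad\pi_U(P)\le\pi_U(Q)
\end{equation}
in two settings.
\begin{enumerate}
\item $U$ is Student's bound or the percentile bootstrap bound, $P$ and $Q$ lie between two fixed reference laws, and $n\ge n_0$, where $n_0$ does not depend on $P$ or $Q$ (Theorem~\ref{th:large}).
\item $U$ is the largest subsample mean over a flag-transitive design, $P$ and $Q$ are log-concave, and $n$ is \emph{arbitrary} (Theorem~\ref{th:finite}). The mean of the $r$ largest observations is an example.
\end{enumerate}
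In both settings $\sup_{P\in\cL}\pi_U(P)=\pi_U(\Exp)$. Calibration at one known law is therefore valid over the whole class, and no weaker calibration is.

The simplest case of the second result is
\begin{equation}\label{eq:grunbaum}
\Pb(\bar X_n\le\mu_P)\le\gamma_n\coloneqq1-e^{-n}\sum_{l=0}^{n-1}\frac{n^l}{l!},\qquad P\in\cL,\ n\ge1 .
\end{equation}
For $n=1$ this is the inequality of \citet{Gr} in its log-concave form. Other cases give intervals whose worst-case tail errors are exactly $\alpha/2$ at every sample size, and whose endpoints are $\bar X_n\pm z_{1-\alpha/2}\sigma_P/\sqrt n$ to first order (Theorem~\ref{th:length}).

To prove \eqref{eq:main}, we move $P$ to $Q$ along the Wasserstein geodesic. The velocity of this motion is a convex function with mean zero. The derivative of $\pi_U$ is minus the integral of the velocity against a weighted law of one observation on the boundary $\{U=\mu_P\}$. Scale equivariance forces this boundary law to have the same mean as the population. We show that it is also less dispersed, which fixes the sign of the derivative.

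\paragraph{Related Works}
Skewness is monotone for $\preceq$ \citep{vZ}. Hence Edgeworth expansions \citep{Hall} point to the exponential law as the worst case, but only up to their remainder. Finite-sample results for Student's statistic mostly assume symmetry \citep{Ef,Be,BaS}. Exponential comparisons that hold sample by sample underlie the tolerance and confidence limits of \citet{HK} and \citet{BP}. We record such a comparison in Proposition~\ref{pr:path}, for bounds above the sample maximum. It cannot give \eqref{eq:grunbaum} for $n\ge2$, where the events are not nested. Sharp tail bounds for a single log-concave variable were obtained recently by \citet{Pi} and \citet{GZ}.

Extremes of subsample means were used as confidence limits by \citet{Ha} under symmetry, and by \citet{KBW} under a bound on the median bias. Intervals that are valid for all $n$ and asymptotically efficient are known for bounded observations \citep{RW,Ming} and for some classes of unbounded ones \citep{DGG,RM}. In particular, \citet{DGG} assume bounded kurtosis, which covers $\cL$. They rely on inequalities of Berry--Esseen type and are conservative. What we add is the exact worst case. Our tools include the displacement interpolation of \citet{Mc}, the crossing criterion of \citet{KN}, and the observation of \citet{Wh} that relative log-concavity and equal means imply convex order.

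Section~\ref{sec:ot} computes the derivative of $\pi_U$ along a geodesic. Section~\ref{sec:main} proves the comparison theorems. Section~\ref{sec:length} treats length and the choice of the source, Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:concl} states what remains open. The lemmas are proved in the Appendix.

\section{The Coverage Problem and Optimal Transport}\label{sec:ot}

\subsection{Convex Transport Maps}

Let $\cD$ be the set of laws on $\R$ with a finite mean and a density that is positive and continuous on an open interval and zero elsewhere. For $P\in\cD$ put $I_P\coloneqq f_P\circ F_P^{-1}$. The OT map from $P$ to $Q$ has derivative $(I_P/I_Q)\circ F_P$. Thus $P\preceq Q$ if and only if $I_P/I_Q$ is nondecreasing on $(0,1)$. The relation ignores location and scale, and it is reversed by the reflection $P\mapsto P^-$, where $P^-$ is the law of $-X$. We write $\varphi$ and $\Phi$ for the standard normal density and c.d.f.

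\begin{definition}[Reference Laws]
A \emph{reference law} is a member of $\cD$ with a bounded unimodal density and moments of all orders. For reference laws $Q_-\preceq Q_+$, put
\[
[Q_-,Q_+]\coloneqq\{P\in\cD:\ Q_-\preceq P\preceq Q_+\}.
\]
\end{definition}

The class $[\Exp^-,\Exp]$ consists of the laws for which $F$ and $1-F$ are both log-concave. These are the bi-log-concave laws of \citet{DKW}. They include $\cL$ and also multimodal laws. Another choice is a log-normal $Q_+$ with its reflection as $Q_-$.

For centered laws $P\preceq Q$, the Wasserstein geodesic $(P_s)_{0\le s\le1}$ and its velocity are given by
\[
F_{P_s}^{-1}\coloneqq(1-s)F_P^{-1}+sF_Q^{-1},\qquad
v_s\coloneqq(F_Q^{-1}-F_P^{-1})\circ F_{P_s}.
\]
Each $P_s$ is centered, and $X+\varepsilon v_s(X)\sim P_{s+\varepsilon}$ if $X\sim P_s$.

\begin{lemma}[Geodesics]\label{lem:geo}
For $0<s<1$, the function $v_s$ is convex and Lipschitz, and $\int v_s\,dP_s=0$. If $P$ and $Q$ both belong to $[Q_-,Q_+]$, or both to $\cL$, then so does $P_s$.
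\end{lemma}

We extend $v_s$ to a convex Lipschitz function on $\R$. A law is \emph{standardized} if it has mean $0$ and variance $1$.

\begin{lemma}[Regularity]\label{lem:reg}
The densities of the standardized members of $[Q_-,Q_+]$ have uniformly bounded total variation. For every $N$ they satisfy $f(x)\le C_N(1+|x|)^{-N}$, where $C_N$ depends only on $N$ and $Q_\pm$.
\end{lemma}

Hence every sequence of such laws has a subsequence that converges weakly, together with all moments, to a law with a bounded density.

\subsection{The Miss Probability along a Geodesic}

\begin{definition}[Equivariant Bound]
An \emph{equivariant bound} is a Lipschitz function $U:\R^n\to\R$ with $U(ax+u\one)=aU(x)+u$ for all $a>0$ and $u\in\R$, where $\one=(1,\dots,1)$.
\end{definition}

The associated lower bound is $L(x)=-U(-x)$. It misses under $P$ with probability $\pi_U(P^-)$, so it suffices to study upper bounds.

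Let $\cZ\coloneqq\{U=0\}$. Every $x\in\R^n$ is uniquely of the form $y+u\one$ with $y\in\cZ$, and then $u=U(x)$. In these coordinates Lebesgue measure is $\omega(dy)\,du$, where
\[
\omega(A)\coloneqq\mathrm{Leb}\{y+u\one:\ y\in A,\ 0\le u\le1\},\qquad A\subset\cZ .
\]
By Rademacher's theorem and equivariance, $U$ is differentiable $\omega$-a.e.\ on $\cZ$.

Let $P$ be a centered member of some class $[Q_-,Q_+]$, with density $f$, and put $p(x)=\prod_if(x_i)$. The \emph{boundary measure} of $U$ under $P$ is the signed measure $\nu$ on $\R$ defined by
\begin{equation}\label{eq:nu}
\int v\,d\nu\coloneqq\int_{\cZ}\sum_{i=1}^nv(y_i)\,\partial_iU(y)\,p(y)\,\omega(dy).
\end{equation}
Equivariance gives $\sum_i\partial_iU=1$ and $\sum_iy_i\partial_iU(y)=U(y)=0$. Therefore
\begin{equation}\label{eq:euler}
\nu(\R)>0,\qquad\int x\,d\nu(x)=0 .
\end{equation}

\begin{lemma}[Flux]\label{lem:flux}
Let $X\sim P^n$. For every Lipschitz map $w:\R^n\to\R^n$,
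\begin{equation}\label{eq:flux}
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\Pb\big(U(X+\varepsilon w(X))\le0\big)=-\int_{\cZ}\langle\nabla U,w\rangle\,p\,d\omega .
\end{equation}
If the functions $h_i(x)\coloneqq\Pb(U(X)\le0\mid X_i=x)$ are Lipschitz, then $d\nu=-\sum_ih_i'\,dP$.
\end{lemma}

\begin{proposition}[Derivative of the Miss Probability]\label{pr:der}
Let $P\preceq Q$ be centered members of $[Q_-,Q_+]$, and let $\nu_s$ be the boundary measure under $P_s$. Then $s\mapsto\pi_U(P_s)$ is continuous on $[0,1]$, and
\[
\frac{d}{ds}\pi_U(P_s)=-\int v_s\,d\nu_s,\qquad0<s<1 .
\]
\end{proposition}

\begin{proof}
Under the quantile coupling the sample is continuous in $s$, and $\cZ$ is a null set. This gives continuity. For the derivative, apply \eqref{eq:flux} with $w(x)=(v_s(x_1),\dots,v_s(x_n))$.
\end{proof}

If $U$ is drawn at random from finitely many equivariant bounds, independently of the data, we average $\nu$ over the draw. Then \eqref{eq:euler} and Proposition~\ref{pr:der} remain true.

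\section{Least Favorable Populations by Optimal Transport}\label{sec:main}

\subsection{Large-Sample Results without Remainder}

Let $\hat\sigma_n^2=(n-1)^{-1}\sum_i(X_i-\bar X_n)^2$. \emph{Student's bound} is $U_t\coloneqq\bar X_n+t\hat\sigma_n/\sqrt n$. The \emph{percentile bound} $U^*_{m,j}$ is the $j$-th smallest of the means of $m$ independent resamples of size $n$, drawn with replacement.

\begin{theorem}[Student and Percentile Bounds]\label{th:large}
Let $\cP=[Q_-,Q_+]$, $t_0>0$ and $m\ge1$. There is $n_0=n_0(Q_-,Q_+,t_0,m)$ with the following property. Let $n\ge n_0$, and let $U=U_t$ with $|t|\le t_0$, or $U=U^*_{m,j}$ with $1\le j\le m$. Then \eqref{eq:main} holds for all $P,Q\in\cP$. In particular,
\[
\pi_U(Q_-)\le\pi_U(P)\le\pi_U(Q_+)\qquad\text{for all }P\in\cP .
\]
\end{theorem}

In the next two lemmas, $P_n$ are standardized members of $\cP$ with densities $f_n$, and $P_n\to P_\infty$ weakly. The index $n$ may run along a subsequence. The first lemma is a standard local limit theorem, in the uniform form that we need.

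\begin{lemma}[Local Limit]\label{lem:llt}
Let $X_i\sim P_n$ be i.i.d.\ and $l_n/n\to\vartheta>0$. For large $n$, the vector $n^{-1/2}\sum_{i\le l_n}(X_i,X_i^2-1)$ has a $C^3$ density $q_n$, and
\[
\max_{|a|\le3}\ \sup_{z\in\R^2}\ (1+|z|)^4\,|\partial^a(q_n-q)(z)|\to0 .
\]
Here $q$ is the centered Gaussian density with covariance $\vartheta\operatorname{Cov}_{P_\infty}(X,X^2)$.
\end{lemma}

\begin{lemma}[Peaked Boundary Measures]\label{lem:peak}
Let $\nu_n$ be signed measures with $\int x\,d\nu_n=0$ and
\begin{equation}\label{eq:form}
\nu_n(dx)=\big\{\sqrt n\,K_n(x/\sqrt n)+\rho_n(x)\big\}P_n(dx)+\lambda_n\delta_0(dx),
\end{equation}
where $\lambda_n\ge0$ and $\sup|\rho_n|=o(n^{-1/2})$. Suppose that $K_n,K_n',K_n''$ converge uniformly on $\R$ to bounded continuous functions $K,K',K''$, and that
\begin{equation}\label{eq:peak}
K''(0)<0,\qquad\sup_{|y|\ge\delta}K(y)<K(0)\quad\text{for every }\delta>0 .
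\end{equation}
Then, for all large $n$, every convex Lipschitz $v$ with $\int v\,dP_n=0$ satisfies $\int v\,d\nu_n\le0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:large}]
Suppose that \eqref{eq:main} fails for infinitely many $n$. For each such $n$, the miss probability has a negative derivative at some point $P_n$ of a geodesic in $\cP$. After rescaling the geodesic, $P_n$ is standardized. By Lemma~\ref{lem:geo} and Proposition~\ref{pr:der}, the boundary measure $\nu_n$ under $P_n$ violates the conclusion of Lemma~\ref{lem:peak}. Pass to a subsequence on which $P_n\to P_\infty$, and on which either $U=U_{t_n}$ with $t_n\to\tau$, or $U=U^*_{m,j}$ with $j$ fixed. We reach a contradiction by checking the hypotheses of Lemma~\ref{lem:peak}.

\medskip\noindent\emph{Step 1: the boundary measure of Student's bound.}
Put $\tau_n=t_n\{n/(n-1+t_n^2)\}^{1/2}$, so that $\tau_n\to\tau$. Then $U\le0$ if and only if $\sum_iX_i+\tau_n(\sum_iX_i^2)^{1/2}\le0$. Let $q_n(\xi,\zeta)$ be the density of $n^{-1/2}\sum_{i\ge2}(X_i,X_i^2-1)$, and set
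\[
R=\frac{n-1}{n}+\frac{\zeta}{\sqrt n},\qquad A_n(y,R)=y+\tau_n\sqrt{y^2+R}.
\]
Then $h_1(\sqrt n\,y)=\Pb(\xi\le-A_n(y,R))$. By Lemma~\ref{lem:flux} and symmetry, \eqref{eq:form} holds with $\rho_n=0$, $\lambda_n=0$ and
\[
K_n(y)=\int_{\{R>0\}}q_n\big(-A_n(y,R),\zeta\big)\,\partial_yA_n(y,R)\,d\zeta .
\]
We have $|\partial_yA_n|\le C$ and $|\partial_y^2A_n|+|\partial_y^3A_n|\le C(1+1/R)$.

On $\{0<R<1/2\}$ we have $|\zeta|\ge\sqrt n/3$ for large $n$. Since $q_n$ vanishes on $\{R\le0\}$, Lemma~\ref{lem:llt} and the mean value theorem in $\zeta$ give $|\partial_\xi^aq_n|\le Cn^{-3/2}R$ on this region, for $a\le2$. Its length is $\sqrt n/2$, so it contributes $O(1/n)$ to $K_n$, $K_n'$ and $K_n''$. On $\{R\ge1/2\}$ the three integrands are at most $C(1+|\zeta|)^{-4}$. For fixed $\zeta$ we have $R\to1$, so we may replace $R$ by $1$ and $q_n$ by $q$, with an error that is $o(1)$ uniformly in $y$. Integrating out $\zeta$ leaves
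\[
K^{\tau_n}(y),\qquad\text{where}\quad K^\tau(y)\coloneqq\varphi\big(y+\tau\sqrt{1+y^2}\big)\Big(1+\frac{\tau y}{\sqrt{1+y^2}}\Big).
\]
With $A=y+\tau\sqrt{1+y^2}$ we have $|A'|\le C(1+|A|)/|y|$, and $A'',A'''\to0$ as $|y|\to\infty$. Thus $K^\tau$ and its first two derivatives vanish at infinity, uniformly for bounded $\tau$. It follows that $K_n\to K\coloneqq K^\tau$ uniformly, together with two derivatives.

Expanding at zero gives $K''(0)=-(1+2\tau^2)\varphi(\tau)<0$. With $w=y/\sqrt{1+y^2}\in(-1,1)$, the inequality $1+\tau w\le e^{\tau w}$ gives
\[
\frac{K(y)}{K(0)}\le\exp\Big\{-y^2\Big(\frac{1+\tau^2}{2}+\tau w\Big)\Big\}<1,\qquad y\ne0 .
\]
Since $K$ vanishes at infinity, \eqref{eq:peak} holds.

\medskip\noindent\emph{Step 2: the boundary measure of the percentile bound.}
Let $N_i=(N_{i1},\dots,N_{im})$ count the occurrences of $X_i$ in the $m$ resamples. Given these counts, $U$ is an equivariant bound. We have $U\le0$ if and only if $\sum_iN_iX_i$ lies in $O\coloneqq\{z\in\R^m:z_{(j)}\le0\}$.

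Put $\vartheta=e^{-m}/2$. Let $\cG$ be the event that each standard basis vector of $\R^m$ occurs at least $\vartheta n$ times among $N_1,\dots,N_n$. The probability that $N_1$ equals a given basis vector tends to $e^{-m}$. The bounded differences inequality for the $nm$ draws therefore gives $\Pb(\cG^c)\le Ce^{-cn}$.

Consider counts in $\cG^c$. At each point $U$ equals one of $m$ weighted means, so its boundary measure is nonnegative and at most the sum of theirs. A weighted mean with one nonzero weight has boundary measure $f_n(0)\delta_0$. If the $a$-th weighted mean has at least two nonzero weights, its functions $h_i$ satisfy $0\le-h_i'\le N_{ia}\sup f_n$. Thus $\cG^c$ contributes $\rho_nP_n+\lambda_n\delta_0$ to $\nu_n$, with $\lambda_n\ge0$ and $0\le\rho_n\le Cne^{-cn}$.

For counts $N$ in $\cG$, write $n^{-1/2}\sum_{i\ge2}N_iX_i=V+V'$, where $V$ collects $\lfloor\vartheta n\rfloor-1$ terms for each basis vector. The coordinates of $V$ are i.i.d. By Lemma~\ref{lem:llt}, its density converges to that of $\mathcal N(0,\vartheta I)$ in the norm $\|q\|_{3,1}\coloneqq\sum_{|a|\le3}\|\partial^aq\|_{L^1}$. Moreover, $n^{-1}\sum_iN_iN_i^\top\to I+\one\one^\top$ in probability, and $\E\sum_i|N_i|^3=O(n)$. Lyapunov's theorem thus applies to the independent vector $V'$, given $N$. By convolution, the conditional density $q_N$ of $V+V'$ is bounded in $\|\cdot\|_{3,1}$. It converges in this norm, in probability, to the density of $Z\sim\mathcal N(0,I+\one\one^\top)$.

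Now $h_1(\sqrt n\,y)=\int_Oq_N(z-yN_1)\,dz$. Its first three derivatives in $y$ are linear in $q_N$ and bounded by $C(1+|N_1|)^3\|q_N\|_{3,1}$. The vector $N_1$ has bounded moments and converges in total variation to a vector $W$ of independent Poisson$(1)$ variables. By Lemma~\ref{lem:flux} and exchangeability, $\cG$ therefore contributes $\sqrt nK_n(x/\sqrt n)P_n(dx)$, where $K_n$ converges uniformly, together with two derivatives, to
\[
K(y)\coloneqq-\frac{d}{dy}\Pb(Z+yW\in O),
\]
with $Z$ and $W$ independent. The vector $Z+yW$ can leave $O$ only when a coordinate crosses zero. Hence $0\le K(y)\le m\E[W_1\varphi(yW_1/\sqrt2)]$, which vanishes at infinity.

\medskip\noindent\emph{Step 3: this function $K$ satisfies \eqref{eq:peak}.}
Write $Z_a=\xi_0+\xi_a$ with independent standard normal $\xi_0,\dots,\xi_m$. Let $x=x(y,\beta)$ be the $\beta$-quantile of $\xi_1+yW_1$, so that $\E\Phi(x-yW_1)=\beta$. With $B\sim\mathrm{Beta}(j,m+1-j)$ we have $\Pb(Z+yW\in O)=\E\Phi(-x(y,B))$.

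Fix $y$ and $\beta$, and put
\[
u_l=\varphi(x-yl),\qquad G(r)=\sum_{l\ge0}u_l\frac{r^l}{l!}.
\]
Implicit differentiation gives $\partial_yx=G'(1)/G(1)\eqqcolon\lambda$. The ratio $G'(r)/G(r)$ is the mean of the nonincreasing sequence $u_{l+1}/u_l$ under weights proportional to $u_lr^l/l!$. These weights increase stochastically with $r$. So $\log G$ is concave, and $G(0)\le G(1)e^{-\lambda}$. It follows that
\[
0\le\varphi(x)\,\partial_yx=G(0)\lambda\le G(1)\lambda e^{-\lambda}\le e^{-1}G(1)=\E\varphi(x-yW_1).
\]
The function $J=\varphi\circ\Phi^{-1}$ satisfies $J''=-1/J\le-2$. Hence
\[
\E\varphi(x-yW_1)=\E J\big(\Phi(x-yW_1)\big)\le J(\beta)-\operatorname{Var}\Phi(x-yW_1).
\]
At $y=0$ we have $\varphi(x)\partial_yx=J(\beta)$. These bounds allow differentiation under the expectation over $B$, and they give
\[
K(0)-K(y)\ge\E\Big[\operatorname{Var}\big\{\Phi(x(y,B)-yW_1)\mid B\big\}\Big]>0,\qquad y\ne0 .
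\]
Dividing by $y^2$ and using Fatou's lemma, we get $K''(0)\le-2\E J(B)^2<0$. This proves \eqref{eq:peak} and completes the proof.
\end{proof}

\subsection{Finite-Sample Results}

We now turn to bounds for which no condition on $n$ is needed.

\begin{definition}[Flag-Transitive Design]
Let $\cS$ be a nonempty family of nonempty subsets of $\{1,\dots,n\}$. A \emph{flag} is a pair $(S,i)$ with $i\in S\in\cS$. The family is \emph{flag-transitive} if the permutations of $\{1,\dots,n\}$ that preserve $\cS$ act transitively on the flags. Its \emph{subsample bound} is
\[
U_\cS(x)\coloneqq\max_{S\in\cS}\bar x_S,\qquad\bar x_S\coloneqq\frac1{|S|}\sum_{i\in S}x_i .
\]
\end{definition}

The single set $\{1,\dots,n\}$ gives the sample mean. The family of all sets of size $r$ gives the mean of the $r$ largest observations. If the sample is cut into $g$ equal batches, the unions of $r$ batches give the mean of the $r$ largest batch means. The balanced half-samples of \citet{Ha} are a further example: index the observations by the nonzero vectors of $\mathbb F_2^d$ and take the complements of the linear hyperplanes.

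\begin{theorem}[Comparison at Every Sample Size]\label{th:finite}
Let $n\ge1$, let $\cS$ be flag-transitive, and let $U=U_\cS$. Then \eqref{eq:main} holds for all $P,Q\in\cL$. In particular,
\begin{equation}\label{eq:sharp}
\pi_U(\Exp^-)\le\pi_U(P)\le\pi_U(\Exp)\qquad\text{for all }P\in\cL .
\end{equation}
Up to location and scale, equality holds on the right only for $\Exp$, and on the left only for $\Exp^-$.
\end{theorem}

\begin{proof}
Center $P$ and $Q$, fix $s\in(0,1)$, and write $f,v,\nu$ for the density, velocity and boundary measure at $P_s$. By Lemma~\ref{lem:geo}, $f$ is log-concave. By Proposition~\ref{pr:der}, it suffices to prove $\int v\,d\nu\le0$.

All members of $\cS$ have the same size. If that size is one, then $\nu=\nu(\R)\delta_0$, and $v(0)\le\int vf=0$ by Jensen's inequality. The inequality is strict unless $v$ is affine on the support. Assume from now on that $|S|\ge2$.

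The set $\cZ$ is the union of the convex cones
\[
\cZ_S\coloneqq\{y:\ \bar y_S=0\text{ and }\bar y_{S'}\le0\text{ for all }S'\in\cS\},\qquad S\in\cS,
\]
which overlap in $\omega$-null sets. On $\cZ_S$, the measure $\omega$ is a multiple of Lebesgue measure on the hyperplane $\{\bar y_S=0\}$, and $\partial_iU=|S|^{-1}\mathbf 1_{i\in S}$ almost everywhere. By \eqref{eq:nu}, $\nu$ is $|S|^{-1}$ times the sum, over all flags $(S,i)$, of the $y_i$-marginals of $p\,\omega$ restricted to $\cZ_S$. A permutation that preserves $\cS$ also preserves $p$ and $\omega$. By transitivity, all these marginals are equal.

Fix a flag $(S,i)$ and an index $j\in S\setminus\{i\}$. Parametrize the hyperplane by the coordinates other than $y_j$. Then $d\nu=kf\,dx$, where
\[
k(x)=C\int_{\R^{n-2}}\mathbf 1_{\cZ_S}(y)\prod_{l\ne i}f(y_l)\prod_{l\ne i,j}dy_l,
\qquad y_i=x,\quad y_j=-\sum_{l\in S\setminus\{j\}}y_l .
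\]
The integrand is jointly log-concave in $x$ and the variables of integration. Marginals of log-concave functions are log-concave \citep{Pr}, so $k$ is log-concave. Dropping the indicator gives $k(x)\le Cf^{*(|S|-1)}(-x)$. Thus $k$ is bounded and vanishes at infinity.

Put $c=\nu(\R)>0$ and $D=k-c$. By \eqref{eq:euler} and Lemma~\ref{lem:geo},
\begin{equation}\label{eq:orth}
\int Df=0,\qquad\int xDf=0,\qquad\int v\,d\nu=\int vDf .
\end{equation}
If $Df=0$ a.e., we are done. Otherwise $\{D>0\}\cap\{f>0\}$ is an interval with endpoints $x_-<x_+$. Both endpoints lie in the open interval $\{f>0\}$. Indeed, if one did not, $Df$ would change sign at most once, which contradicts the first two identities in \eqref{eq:orth}. Let $\ell$ be the affine function that agrees with $v$ at $x_\pm$. By convexity, $v\le\ell$ between these points and $v\ge\ell$ outside. Hence
\begin{equation}\label{eq:cut}
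\int v\,d\nu=\int(v-\ell)Df\le0 .
\end{equation}
This proves \eqref{eq:main}, and \eqref{eq:sharp} follows.

For the equality cases, let one end of the geodesic be $\Exp$ or $\Exp^-$, centered. Then $P_s$ has unbounded support, and $D\to-c$ at infinity, so $Df$ is not a.e.\ zero. Thus $\sup k>c$, and the log-concave function $k$ takes the value $c$ at no more than two points. Therefore \eqref{eq:cut} is strict unless $v$ is affine on the support. In that case the two ends differ only in location and scale.
\end{proof}

\begin{corollary}[Gr\"unbaum's Inequality for Sample Means]\label{cor:gr}
For all $n\ge1$ and $P\in\cL$,
\[
1-\gamma_n\le\Pb(\bar X_n\le\mu_P)\le\gamma_n ,
\]
with $\gamma_n$ as in \eqref{eq:grunbaum}. Moreover, the range of $g$ independent batch means of size $b$ misses $\mu_P$ with probability at most $\gamma_b^g+(1-\gamma_b)^g$. All these bounds are attained.
\end{corollary}

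\begin{proof}
Take $\cS=\{\{1,\dots,n\}\}$ and note that $\gamma_n$ is the probability that a Gamma$(n,1)$ variable is at most $n$. The second claim follows because $u^g+(1-u)^g$ is convex and symmetric about $1/2$.
\end{proof}

The second claim gives the exact worst-case coverage over $\cL$ of the interval of \citet{KBW} for the mean. For very small samples we also need bounds above the sample maximum. These admit a direct comparison, of the kind used by \citet{HK} and \citet{Be}.

\begin{proposition}[Bounds above the Sample Maximum]\label{pr:path}
Let $n\ge2$. Then \eqref{eq:main} holds for all $P,Q\in\cD$ if $U=X_{(n)}+\lambda(X_{(n)}-X_{(1)})$ with $\lambda\ge0$, or if $U=U_t$ with $t\ge n-1$.
\end{proposition}

\begin{proof}
Center both laws and let $T$ be the OT map. Jensen's inequality gives $T(0)\le0$. In both cases $U\ge X_{(n)}$, because $X_{(n)}-\bar X_n\le(n-1)\hat\sigma_n/\sqrt n$. So on $\{U\le0\}$ the numbers $w_i=-X_i$ are a.s.\ positive. Put $w_i'=-T(-w_i)$. The function $w\mapsto-T(-w)$ is increasing, concave and nonnegative at zero. Hence $w_i'$ increases with $w_i$, while $w_i'/w_i$ does not increase.

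It follows that $\min w'/\max w'\ge\min w/\max w$, which settles the first case. For the second, rescale $w'$ so that $\sum w_i'=\sum w_i$. As $w_i$ grows, $w_i'-w_i$ changes sign at most once, from plus to minus, while $w_i'+w_i$ increases. Thus $\sum(w_i'-w_i)(w_i'+w_i)\le0$, and $w'$ has the smaller coefficient of variation. In both cases the transported sample also satisfies $U\le0$.
\end{proof}

\begin{remark}
The order $P\preceq Q$ alone does not imply \eqref{eq:main}. For the uniform law on $\{0,a,1\}$, the probability $\Pb(\bar X_2\le\mu)$ is $5/9$ when $a=0.51$ and $4/9$ when $a=0.49$. Yet the second law is the image of the first under a smooth increasing convex map. Smoothing the first law slightly and applying the same map gives an example in $\cD$.
\end{remark}

\section{Length and Choice of the Source}\label{sec:length}

\subsection{An Efficient Interval with Exact Worst-Case Tail Errors}

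Fix $\alpha\in(0,1)$ and $2\le g\le n$, and put $b=\lfloor n/g\rfloor$. Cut the first $gb$ observations into $g$ batches of size $b$. Let $U^{(r)}$ be the mean of the $r$ largest batch means, and put $a_r\coloneqq\pi_{U^{(r)}}(\Exp)$. These are known constants with $\gamma_b^g=a_1\le\dots\le a_g$, and $a_g\ge1/2$ by Corollary~\ref{cor:gr}.

If $a_1\le\alpha/2$, choose $r$ with $a_r\le\alpha/2<a_{r+1}$. Set $\hat U=U^{(r+1)}$ with probability $(\alpha/2-a_r)/(a_{r+1}-a_r)$, and $\hat U=U^{(r)}$ otherwise. If $a_1>\alpha/2$, start again with $g=n$. If still $a_1=(1-e^{-1})^n>\alpha/2$, set $\hat U=X_{(n)}+\lambda(X_{(n)}-X_{(1)})$, where $\lambda$ is chosen by continuity so that $\pi_{\hat U}(\Exp)=\alpha/2$. Let $\hat L$ be the associated lower bound.

\begin{theorem}[Exactness and Length]\label{th:length}
For every $n\ge2$,
\[
\max_{P\in\cL}\Pb(\hat U<\mu_P)=\max_{P\in\cL}\Pb(\hat L>\mu_P)=\alpha/2 .
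\]
Suppose that $g\to\infty$ and $b/\log g\to\infty$, as is the case for $g=\lfloor\sqrt n\rfloor$. Then, in probability and uniformly over $P\in\cL$,
\[
\frac{\sqrt n(\hat U-\bar X_n)}{\sigma_P}\to z_{1-\alpha/2},\qquad
\frac{\sqrt n(\bar X_n-\hat L)}{\sigma_P}\to z_{1-\alpha/2},
\]
where $\sigma_P^2$ is the variance of $P$ and $z_{1-\alpha/2}=\Phi^{-1}(1-\alpha/2)$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{th:finite}, Proposition~\ref{pr:path} and reflection, since the same law is least favorable for $U^{(r)}$ and $U^{(r+1)}$.

For the second claim, take any sequence of standardized laws in $\cL$. We have $a_1\le(1-e^{-1})^g\to0$, so the first case of the construction applies for large $n$. Let $Y_1,\dots,Y_g$ be the batch means multiplied by $\sqrt b$, and put $\ell=\sqrt{\log g}$. Standardized log-concave laws have uniformly exponential tails. Hence $\log\E e^{uY_1}=u^2/2+O(|u|^3/\sqrt b)$ for $|u|\le c\sqrt b$. Since $\ell=o(\sqrt b)$, the G\"artner--Ellis theorem gives
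\[
\Pb(Y_1\le-x\ell)=g^{-x^2/2+o(1)},\qquad x>0 .
\]

Fix $z>0$ and put $d=d(z)=\lceil z\sqrt g/\ell\rceil=g^{1/2+o(1)}$. Let $0<\varepsilon<1$. With probability tending to one, more than $d$ of the $Y_j$ are below $-(1-\varepsilon)\ell$, only $o(d)$ are below $-(1+\varepsilon)\ell$, and none is below $-2\ell$. Hence $\sum_{j\le d}Y_{(j)}=-d\ell(1+o_\Pb(1))$, and
\[
\sqrt{gb}\,\big(U^{(g-d)}-\bar X_{gb}\big)=\frac{\sqrt g}{g-d}\Big(d\bar Y-\sum_{j\le d}Y_{(j)}\Big)\xrightarrow{\ \Pb\ }z .
\]
Also $gb/n\to1$, so $\sqrt n(\bar X_{gb}-\bar X_n)\to0$ in $L^2$. Therefore $\sqrt n(U^{(g-d(z))}-\bar X_n)\to z$ in probability.

Applied to the exponential law, this gives $a_{g-d(z)}\to\Phi(-z)$. If $0<z<z_{1-\alpha/2}<z'$, then for large $n$ we have $g-d(z')\le r<r+1\le g-d(z)$. Thus $U^{(g-d(z))}\le\hat U\le U^{(g-d(z'))}$, which proves the claim for $\hat U$. Reflection gives the claim for $\hat L$.
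\end{proof}

\begin{remark}
Randomization serves only to reach $\alpha/2$ exactly. The nonrandomized bound $U^{(r)}$ has worst-case miss probability exactly $a_r\le\alpha/2$, and it has the same asymptotic length.
\end{remark}

\subsection{The Optimal Source for the Percentile Interval}

Consider the OT percentile interval of \citet{VBS} for the mean, with $m$ replicates, a fixed atomic source and an admissible set $\mathcal C$ of atoms. Let $V$ be the source mass of $(-\infty,\max\mathcal C]$. The optimal coupling is monotone, so the upper endpoint is $U^*_{m,j}$ with $j=\lceil mV\rceil$. The lower endpoint is determined in the same way from the other side.

\begin{corollary}[Optimal Fixed Source]\label{cor:source}
Let $\cP=[Q^-,Q]$ for a reference law $Q\succeq Q^-$, or let $\cP=\cL$ and $Q=\Exp$. Let $n\ge n_0$, and suppose that
\[
j^\star\coloneqq\min\{j:\ \pi_{U^*_{m,j}}(Q)\le\alpha/2\}
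\]
exists. An OT percentile interval with a fixed source has both tail errors at most $\alpha/2$ throughout $\cP$ if and only if its upper rank is at least $j^\star$ and its lower rank is at most $m+1-j^\star$. The shortest one comes from a source with masses $(m-j^\star,\,2j^\star-m,\,m-j^\star)/m$ on three ordered points, with $\mathcal C$ the middle point.
\end{corollary}

\begin{proof}
Theorem~\ref{th:large} gives the condition on the upper rank, and reflection gives the condition on the lower rank. The same theorem shows that
\[
\pi_{U^*_{m,m+1-j^\star}}(Q)\ge\pi_{U^*_{m,m+1-j^\star}}(Q^-)=1-\pi_{U^*_{m,j^\star}}(Q)>\alpha/2 .
\]
Hence $m+1-j^\star<j^\star$, and the middle mass is positive.
\end{proof}

In the same way, for $n\ge n_0$ the smallest valid critical value for Student's bound is the solution $t$ of $\pi_{U_t}(Q)=\alpha/2$, provided $t_0$ is taken at least as large as $|t|$.

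\section{Numerical Illustration}\label{sec:num}

For batches of size one and $r<n$, the lack of memory of the exponential law gives $U^{(r)}=X_{(n-r)}+\Gamma_r/r$ in distribution, where $\Gamma_r$ is an independent Gamma$(r,1)$ variable. Hence
\[
a_r=\frac{r^r}{(r-1)!}\int_0^1\Pb\big(\mathrm{Bin}(n,1-e^{-y})\ge n-r\big)\,(1-y)^{r-1}e^{-r(1-y)}\,dy .
\]
Table~\ref{tab:a} lists values obtained by quadrature.

\begin{table}[htb]
\centering
\caption{Largest probability, over all log-concave laws, that the mean of the $r$ largest of $n=10$ observations lies below the population mean.}\label{tab:a}
\begin{tabular}{lcccc}
\toprule
$r$ & 1 & 2 & 3 & 4\\
\midrule
$a_r$ & 0.010 & 0.018 & 0.033 & 0.057\\
\bottomrule
\end{tabular}
\end{table}

With ten observations, the interval from the mean of the three smallest to the mean of the three largest thus covers $\mu_P$ with probability at least $0.93$ for every log-concave $P$. The guarantee has a price at this sample size. For normal data the expected half-length is about $1.07\sigma$, against $0.56\sigma$ for the usual $90\%$ $t$-interval. With batching, the price vanishes as $n$ grows, by Theorem~\ref{th:length}.

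\section{Conclusion and Discussion}\label{sec:concl}

We have shown that the miss probability of several confidence bounds increases along Wasserstein geodesics with a convex transport map. This identifies the least favorable population, and it reduces calibration over a nonparametric class to a computation under one law.

For subsample bounds and log-concave populations the result holds at every sample size. For Student's bound and the percentile bound it is less complete. The threshold $n_0$ comes from a compactness argument and is not explicit, so Theorem~\ref{th:large} does not certify these two bounds at a given small $n$. At all sample sizes we have proved that the exponential law is least favorable for $U_t$ only when $t=0$ or $t\ge n-1$. We conjecture that this is true for every $t\ge0$.

Our sharp statements concern each tail separately, except for the last part of Corollary~\ref{cor:gr}. The worst case of the sum of the two tail errors remains open in general. So do sources chosen from the data, and the coverage of the convex hull of subsample means in $\R^d$.

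\begin{thebibliography}{99}
\small
\bibitem[Bahadur and Savage(1956)]{BS} Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27:1115--1122.
\bibitem[Bakirov and Sz\'ekely(2006)]{BaS} Bakirov, N.~K. and Sz\'ekely, G.~J. (2006). Student's $t$-test for Gaussian scale mixtures. \emph{J. Math. Sci.}, 139:6497--6505.
\bibitem[Barlow and Proschan(1966)]{BP} Barlow, R.~E. and Proschan, F. (1966). Tolerance and confidence limits for classes of distributions based on failure rate. \emph{Ann. Math. Statist.}, 37:1593--1601.
\bibitem[Benjamini(1983)]{Be} Benjamini, Y. (1983). Is the $t$ test really conservative when the parent distribution is long-tailed? \emph{J. Amer. Statist. Assoc.}, 78:645--654.
\bibitem[Bobkov(1996)]{Bo} Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.}, 24:35--48.
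\bibitem[Derumigny et~al.(2025)]{DGG} Derumigny, A., Girard, L., and Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.
\bibitem[D\"umbgen et~al.(2017)]{DKW} D\"umbgen, L., Kolesnyk, P., and Wilke, R.~A. (2017). Bi-log-concave distribution functions. \emph{J. Statist. Plann. Inference}, 184:1--17.
\bibitem[Efron(1969)]{Ef} Efron, B. (1969). Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.}, 64:1278--1302.
\bibitem[Grechuk and Zabarankin(2026)]{GZ} Grechuk, B. and Zabarankin, M. (2026). Sharp Chebyshev inequalities for log-concave densities and distribution functions. arXiv:2612.03524.
\bibitem[Gr\"unbaum(1960)]{Gr} Gr\"unbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10:1257--1261.
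\bibitem[Hall(1992)]{Hall} Hall, P. (1992). \emph{The Bootstrap and Edgeworth Expansion}. Springer.
\bibitem[Hanson and Koopmans(1964)]{HK} Hanson, D.~L. and Koopmans, L.~H. (1964). Tolerance limits for the class of distributions with increasing hazard rates. \emph{Ann. Math. Statist.}, 35:1561--1570.
\bibitem[Hartigan(1969)]{Ha} Hartigan, J.~A. (1969). Using subsample values as typical values. \emph{J. Amer. Statist. Assoc.}, 64:1303--1317.
\bibitem[Karlin and Novikoff(1963)]{KN} Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific J. Math.}, 13:1251--1279.
\bibitem[Kuchibhotla et~al.(2024)]{KBW} Kuchibhotla, A.~K., Balakrishnan, S., and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. Ser. B}, 86:586--622.
\bibitem[McCann(1997)]{Mc} McCann, R.~J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.}, 128:153--179.
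\bibitem[Ming et~al.(2026)]{Ming} Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
\bibitem[Pinelis(2026)]{Pi} Pinelis, I. (2026). Exact bounds on the distribution function of isotropic log-concave distributions. arXiv:2610.10289.
\bibitem[Pr\'ekopa(1973)]{Pr} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343.
\bibitem[Ramdas and Martinez-Taboada(2026)]{RM} Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
\bibitem[Romano and Wolf(2000)]{RW} Romano, J.~P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.}, 28:756--778.
\bibitem[Valvason et~al.(2026)]{VBS} Valvason, C.~Q., del Barrio, E., and Sperlich, S. (2026). An optimal transportation approach for improved confidence intervals. arXiv:2606.22008.
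\bibitem[van Zwet(1964)]{vZ} van Zwet, W.~R. (1964). \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.
\bibitem[Whitt(1985)]{Wh} Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. \emph{J. Appl. Probab.}, 22:619--633.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:geo}}

\begin{proof}
Let $T$ be the OT map from $P$ to $Q$, and put $T_s=(1-s)\mathrm{id}+sT$. Then $P_s$ is the image of $P$ under $T_s$, so $P_s\in\cD$. From $v_s\circ T_s=T-\mathrm{id}$ we get
\[
v_s'\circ T_s=\frac{T'-1}{1-s+sT'}\in\Big[-\frac1{1-s},\frac1s\Big].
\]
The right side increases with $T'$, which is nondecreasing. So $v_s$ is convex and Lipschitz. Its mean is $\mu_Q-\mu_P=0$.

Membership in $[Q_-,Q_+]$ means that $F_P^{-1}\circ F_{Q_-}$ is convex and $F_P^{-1}\circ F_{Q_+}$ is concave. Both properties pass to convex combinations of quantile functions. Finally, a law in $\cD$ is log-concave if and only if $I_P$ is concave \citep[Proposition~A.1]{Bo}. We have $I_{P_s}=\{(1-s)/I_P+s/I_Q\}^{-1}$, and the weighted harmonic mean is jointly concave and increasing. So $I_{P_s}$ is concave if $I_P$ and $I_Q$ are.
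\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}

\begin{proof}
First normalize $P$ to have median $0$ and $I_P(1/2)=1$. Constants depend only on $Q_\pm$. We treat $u\ge1/2$; the other half is symmetric. On this range $I_P/I_{Q_-}$ is nonincreasing and at most $C$, while $I_P/I_{Q_+}\ge c$.

The function $I_{Q_-}$ is bounded and unimodal. Hence $I_P$, and with it $f$, has bounded supremum and bounded total variation. Next,
\[
F_P^{-1}(u)=\int_{1/2}^u\frac{dr}{I_P(r)}\le C\big\{F_{Q_+}^{-1}(u)-F_{Q_+}^{-1}(1/2)\big\},
\]
so all moments of $P$ are bounded. For $1/2\le u'\le u$, unimodality and boundedness give $I_P(u)/I_P(u')\le I_{Q_-}(u)/I_{Q_-}(u')\le C$. Therefore $f(x)\le C\int_{x-1}^xf$ for $x\ge1$, and Markov's inequality gives the decay.

The bound on $f$ keeps the variance away from zero. So standardization changes location and scale only by bounded amounts.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flux}}

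\begin{proof}
The measure $\omega$ is the image of Lebesgue measure on $\R^{n-1}$ under
\[
z\mapsto y(z)=(z,0)-U(z,0)\one .
\]
This map is positively homogeneous, and $|z|\le C|y(z)|$. The density $f$ can be discontinuous only at the endpoints of its support, which are nonzero. Along each ray in $z$, a coordinate $y_i(z)$ takes a given nonzero value at most once. So $p$ is continuous at $\omega$-a.e.\ point.

Fix $y\in\cZ$. We have
\[
U\big(y+u\one+\varepsilon w(y+u\one)\big)=u+U\big(y+\varepsilon w(y+u\one)\big).
\]
For small $|\varepsilon|$, uniformly in $y$, the last term is $1/2$-Lipschitz in $u$. So the expression increases with $u$ and has a unique zero $u_\varepsilon(y)$, which satisfies $|u_\varepsilon(y)|\le C|\varepsilon|(1+|y|)$. Where $U$ is differentiable, $u_\varepsilon(y)/\varepsilon\to-\langle\nabla U(y),w(y)\rangle$. The difference quotient in \eqref{eq:flux} equals
\[
\int_{\cZ}\frac1\varepsilon\int_0^{u_\varepsilon(y)}p(y+u\one)\,du\,\omega(dy).
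\]
By Lemma~\ref{lem:reg}, the integrand is at most $C_N(1+|y|)^{-N}$ in absolute value, for every $N$. Dominated convergence gives \eqref{eq:flux}.

Now take $w(x)=\chi(x_i)e_i$ with $\chi$ smooth and compactly supported. The probability in \eqref{eq:flux} is then $\E h_i(X_i+\varepsilon\chi(X_i))$, with derivative $\int\chi h_i'\,dP$. Summing over $i$ gives the second claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:llt}}

\begin{proof}
Let $\chi_n(u)=\E\exp\{iu_1X+iu_2(X^2-1)\}$ with $X\sim P_n$. The densities have bounded total variation, so van der Corput's second derivative test gives $|\chi_n(u)|\le C|u_2|^{-1/2}$. Suppose that $|u_2|\le|u_1|^{1/2}$. On $\{|x|\le|u_1|^{1/2}/4\}$ the phase has a monotone derivative of modulus at least $|u_1|/2$. The first derivative test on this set, and Chebyshev's inequality off it, give $|\chi_n(u)|\le C/|u_1|$. Hence $|\chi_n(u)|\le C|u|^{-1/4}$ for all $u$.

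Under $P_\infty$, every nonzero linear combination of $X$ and $X^2$ has a density. So the limiting covariance is nonsingular, and $|\chi_\infty(u)|<1$ for $u\ne0$. Moreover, $\chi_n\to\chi_\infty$ locally uniformly, and all moments converge. Together these facts give $c>0$ such that, for large $n$,
\[
|\chi_n(u)|\le(1+c|u|^2)^{-1/8},\qquad u\in\R^2 .
\]
The derivatives of order at most four of $\chi_n(u/\sqrt n)^{l_n}$ are bounded by $C(1+|u|)^4|\chi_n(u/\sqrt n)|^{l_n-4}$. For any fixed $N$ and large $n$, this is at most $C_N(1+|u|)^{-N}$. These derivatives converge pointwise to those of the Gaussian characteristic function, by the central limit theorem and the moment bounds. Fourier inversion and dominated convergence now show that $(1+|z|^2)^2\partial^aq_n(z)$ converges uniformly for $|a|\le3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:peak}}

\begin{proof}
Let $c_n$ be the constant for which
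\[
D_n(x)\coloneqq nK_n(x/\sqrt n)+\sqrt n\,\rho_n(x)-c_n
\]
has mean zero under $P_n$. Then $c_n/n\to K(0)$ and $\int xD_n\,dP_n=0$. For $v$ as in the statement,
\[
\int v\,d\nu_n=n^{-1/2}\int vD_n\,dP_n+\lambda_nv(0),
\]
and $v(0)\le0$ by Jensen's inequality. Up to an affine function, $v$ is a positive mixture of the functions $(x-t)_+$ with $t\ge0$ and $(t-x)_+$ with $t<0$. It therefore suffices to show that, for large $n$,
\begin{equation}\label{eq:stop}
\Lambda_n(t)\coloneqq\int(x-t)_+D_n\,dP_n=\int(t-x)_+D_n\,dP_n\le0\qquad\text{for all }t .
\end{equation}

Put $\beta=-K''(0)/2>0$. By Taylor's formula, $D_n$ is the sum of an affine function, of $-\beta x^2$, and of a remainder. The remainder is at most $C(1+x^2)$ in absolute value and tends to zero locally uniformly. The two orthogonality relations determine the affine part. They give $|D_n|\le C(1+x^2)$ and, locally uniformly,
\[
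D_n\to-\beta p_2,\qquad p_2(x)\coloneqq x^2-\kappa x-1,\quad\kappa\coloneqq\int x^3\,dP_\infty .
\]
Consequently $\Lambda_n\to-\beta\Lambda$ locally uniformly, where $\Lambda(t)=\int(x-t)_+p_2\,dP_\infty$.

Let $x_-<0<x_+$ be the roots of $p_2$. This polynomial is $P_\infty$-orthogonal to affine functions. We claim that $\Lambda>0$ on $[x_-,x_+]$. For $t$ in the interior, subtract from $(x-t)_+$ its affine interpolant at $x_\pm$. The product with $p_2$ is then positive except at $x_\pm$, so $\Lambda(t)>0$. Next, $\int(x-x_-)^2(x-x_+)\,dP_\infty=0$ and $P_\infty$ has a density. So $P_\infty$ gives mass to $(x_+,\infty)$, and $\Lambda(x_+)>0$. The point $x_-$ is symmetric. By continuity, $\Lambda>0$ on $[x_--\eta,x_++\eta]$ for some $\eta>0$, and \eqref{eq:stop} holds on this interval for large $n$.

It remains to show that $D_n<0$ outside this interval, since the two expressions in \eqref{eq:stop} then cover all other $t$. Choose $\delta>0$ such that $K_n$ is concave on $[-\delta,\delta]$ for large $n$. Then $D_n-\sqrt n\rho_n$ is concave on $[-\delta\sqrt n,\delta\sqrt n]$. It tends to $\beta>0$ at $0$, and to negative limits at $x_--\eta$ and $x_++\eta$. By concavity it stays below a negative constant beyond these two points, as long as $|x|\le\delta\sqrt n$. Since $\sqrt n\sup|\rho_n|\to0$, we get $D_n<0$ there. For $|x|\ge\delta\sqrt n$, condition \eqref{eq:peak} gives
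\[
D_n(x)/n\le\sup_{|y|\ge\delta}K(y)-K(0)+o(1)<0 .\qedhere
\]
\end{proof}

\end{document}
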